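\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{$H_2/H_\infty$ Control with Partial Observation and One State-Dependent Noise: The Generic Exponent of the Performance Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon $H_2/H_\infty$ control of a linear It\^o system with one state-dependent Brownian noise, nondegenerate additive noise and a known initial state. The sensor has white noise of amplitude $\delta$, and the disturbance is not measured. We determine how much $H_2$ cost is lost relative to the state-feedback Nash solution, which is assumed to exist and to have a nonzero control gain. Let $E$ be the sensor matrix and $N$ the noise matrix. Let $k$ be the least integer such that the rows of $E,EN,\dots,EN^k$ span the rows of that gain. Under a generic correlation condition, the least loss over nonlinear output feedbacks is $\delta^{2^{-k}+o(1)}$ as $\delta\to0$. If no such $k$ exists, the loss does not vanish. If $k\ge1$, it does not vanish for linear controllers. When $(E,N^2)$ is observable, the optimal exponent is attained by controllers that also meet the $H_\infty$ requirement, up to an arbitrarily small additive constant.
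\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{A}{controller} for a noisy plant should perform well on average and withstand disturbances left out of the model. Mixed $H_2/H_\infty$ control asks for both. Limebeer et al. \cite{LAH} cast the problem as a Nash game. Chen and Zhang \cite{CZ} carried the game to It\^o systems with state-dependent noise, and Shen et al. \cite{Shen} recently treated infinite-dimensional systems. These designs feed back the whole state.

Usually only a noisy output is available. Building on Sun and Xiong \cite{SX}, Xiao, Yang and Meng \cite{XYM} studied the partially observed game with purely additive noise, using a Kalman filter that is given both inputs. With state-dependent noise that filter is no longer optimal. One can restrict attention to linear compensators, as Hinrichsen and Pritchard \cite{HP} did, or prescribe a filtration that the control does not affect, as Xiang and Shi \cite{XS} did. Neither approach tells us how much the \emph{best} controller loses by not seeing the state.

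The classical form of this question lets the sensor noise $\delta$ tend to zero. Kwakernaak and Sivan \cite{KS} studied when the filtering error vanishes for additive noise, and van Handel \cite{vH} characterized this property for stationary Markov signals. For a nondegenerate diffusion with an invertible sensor, the mean-square error has order $\delta$ \cite{P86}. The closest earlier work is that of Picard \cite{P93}. He estimated the quadratic variation of a nearly observed output and used it to filter hidden coordinates on a second time scale. Related results in statistics concern volatility \cite{GJ,JLMPV} and volatility of volatility \cite{LLZ} under measurement noise. We are not aware of matching upper and lower bounds at arbitrary depth, or of such bounds for the control cost.

A heuristic suggests the answer. A diffusion seen in white noise of amplitude $\delta$ can be tracked with mean-square error $\delta$. Its squared increments then measure its volatility with effective noise amplitude $\delta^{1/2}$. If the state noise is $Nx\,\dd w$, the volatility of $EN^jx$ involves $EN^{j+1}x$. Each step along this chain should therefore take a square root of the error.

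Three obstacles separate this heuristic from a proof. First, the error at one level is the measurement noise of the next, and it is correlated with the signal. Second, volatility reveals only squares, so accuracy degrades and signs are lost whenever a coordinate crosses zero. Third, the lower bound must cover nonlinear controllers that probe the plant, while the $H_\infty$ bound must cover arbitrarily large unmeasured disturbances.

We assume one multiplicative Brownian motion, nondegenerate additive noise, a known initial state, and a state-feedback Nash solution with nonzero control gain. With $k$ as in the abstract, the contributions are as follows.
\begin{enumerate}
\item Every admissible controller loses at least a constant times $\delta^{2^{-k}}$, even if it is told the multiplicative noise. For $k\ge1$, linear controllers lose at least a constant.
\item For $k<\infty$, under a generic correlation condition, a sampled nonlinear controller loses at most $\delta^{2^{-k}-\varepsilon}$ for any $\varepsilon>0$ and small $\delta$. For a generic $n$-state plant with one sensor, the exact exponent is thus $2^{1-n}$.
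\item If also $(E,N^2)$ is observable, imposing the $H_\infty$ requirement up to an arbitrarily small additive constant does not change the exponent.
\end{enumerate}

Section \ref{sec2} states the problem. Section \ref{sec3} proves the filtering bounds, and Section \ref{sec4} makes the estimator robust. Section \ref{sec5} contains the main theorem, Section \ref{sec6} an example, and Section \ref{sec7} the conclusion.

\section{Preliminaries}\label{sec2}
\subsection{Notations}
Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. It carries independent standard $\mathbb F$-Brownian motions $w$, $W$ and $\widetilde W$, where $w$ is scalar and $W$ is $\mathbb R^r$-valued. Let $L^2_{\mathbb F}$ be the space of progressive processes with $\|X\|^2:=\Ex\int_0^T|X|^2\dd t<\infty$. The letter $K$ denotes positive constants that depend neither on $\delta$ nor on the inputs.

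\subsection{Problem Statement}
For $0<\delta<1$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x&=(Ax+B_1v+B_2u+b)\dd t+Nx\,\dd w+C\,\dd W+D\,\dd\widetilde W,& x(0)&=x_0\in\mathbb R^n,\\
\dd y&=(Ex+\beta)\dd t+\delta F\,\dd W,& y(0)&=0,
\end{aligned}\right.
\end{equation}
with control $u$, disturbance $v$ and regulated output $z=(Qx,u)$. The disturbance minimizes $J_1=\gamma^2\|v\|^2-\|z\|^2$, and the controller minimizes $J_2=\|z\|^2$. The dynamics in \cite{XYM} have $N=0$. Put $G=(C\ \ D)$ and $\overline W=(W,\widetilde W)$.

\begin{ass}\label{a1}
The functions $A,B_1,B_2,Q,b,\beta$ are deterministic and continuous. The matrices $N,C,D,E,F$ are constant, $F$ is invertible, and $DD^\top>0$. The initial state $x_0$ is deterministic.
\end{ass}

Subtracting a known function from $y$, we take $\beta=0$.

\begin{ass}\label{a2}
If $p$ is a row of $E$, $j\ge1$, and $p,pN,\dots,pN^j$ are linearly independent, then $pN^{j-1}GG^\top(pN^j)^\top\ne0$.
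\end{ass}

\begin{rmk}
For fixed $E,N,C$, Assumption \ref{a2} fails only on a proper algebraic set of matrices $D$. It excludes sign symmetries. For example, if $\dd x_1=x_2\dd w+\dd\widetilde W_1$ and $x_2=\widetilde W_2$, no observation of $x_1$ reveals the sign of $x_2$.
\end{rmk}

The state-feedback game \cite{CZ} leads to the cross-coupled equations
\begin{equation}\label{ric}
\begin{aligned}
&\dot P_1+P_1(A+B_2U)+(A+B_2U)^\top P_1+N^\top P_1N-Q^\top Q-U^\top U-\gamma^2V^\top V=0,\\
&\dot P_2+P_2(A+B_1V)+(A+B_1V)^\top P_2+N^\top P_2N+Q^\top Q-U^\top U=0,\\
&V=-\gamma^{-2}B_1^\top P_1,\qquad U=-B_2^\top P_2,\qquad P_1(T)=P_2(T)=0.
\end{aligned}
\end{equation}

\begin{ass}\label{a3}
System \eqref{ric} has a solution on $[0,T]$, and $U\not\equiv0$.
\end{ass}

For $B_1=0$ solvability is automatic, and our results concern the partially observed linear-quadratic problem. Put $V_0=-\gamma^{-2}B_1^\top\eta_1$ and $U_0=-B_2^\top\eta_2$, where $\eta_1(T)=\eta_2(T)=0$ and
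\begin{align*}
&\dot\eta_1+(A+B_1V+B_2U)^\top\eta_1+P_1(B_2U_0+b)-U^\top U_0=0,\\
&\dot\eta_2+(A+B_1V+B_2U)^\top\eta_2+P_2(B_1V_0+b)=0.
\end{align*}
Let $J_1^0,J_2^0$ be the costs of the pair $(Ux+U_0,Vx+V_0)$. It\^o's formula for $x^\top P_ix+2\eta_i^\top x$ gives, for all $u,v\in L^2_{\mathbb F}$,
\begin{align}
J_1(Ux+U_0,v)&=J_1^0+\gamma^2\|v-Vx-V_0\|^2,\label{sq1}\\
J_2(u,Vx+V_0)&=J_2^0+\|u-Ux-U_0\|^2.\label{sq2}
\end{align}

\begin{defn}\label{adm}
Let $v=Vx+V_0$. Let $(x^0,y^0)$ solve \eqref{sys} with $u=0$, and let $\mathbb G$ be the filtration of $(w,y^0)$. A control $u\in L^2_{\mathbb F}$ is \emph{admissible} if it is adapted both to the filtration of its own observation $y$ and to $\mathbb G$.
\end{defn}

The second requirement is the usual guard against circular feedback laws; compare \cite{Ben}. Given $w$, the difference $y-y^0$ is a causal linear function of $u$. So the requirement holds for every sampled or delayed output feedback, however nonlinear.

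\begin{pro}
Find the exponent, as $\delta\to0$, of the loss
\[
\Delta(\delta):=\inf_{u\text{ admissible}}J_2(u,Vx+V_0)-J_2^0,
\]
and decide whether it is compatible with attenuation level $\gamma$ against all $v\in L^2_{\mathbb F}$.
\end{pro}

\begin{defn}
Let $\mathcal N_0=\mathbb R^n$ and $\mathcal N_i=\bigcap_{j<i}\ker EN^j$. The \emph{depth} $k$ is the least integer $k\ge0$ such that $U(t)\mathcal N_{k+1}=0$ for all $t$. If there is none, set $k=\infty$ and $2^{-k}=0$. Throughout, $H:=\delta^{2^{-k}}$.
\end{defn}

\section{Filtering with State-Dependent Noise}\label{sec3}
Assumptions \ref{a1} and \ref{a3} are in force from now on.

\subsection{A Lower Bound}
The argument is of van Trees type \cite{GL}. We find an inexpensive shift of the additive noises that moves the state and leaves the observation unchanged.

\begin{lem}\label{low}
Let $v=Vx+V_0$, let $u\in L^2_{\mathbb F}$ be $\mathbb G$-adapted, and put $R(t)=\Ex|(Ux+U_0-u)(t)|^2$. Let $a$ be a unit vector.
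\begin{enumerate}
\item If $k<\infty$ and $a\in\mathcal N_k$, then $R(t)\ge H|U(t)a|^2/K$ for $t\ge H$.
\item If $a\in\mathcal N_n$, then $R(t)\ge t^2|U(t)a|^2/K$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\bar A=A+B_1V$. For a square-integrable $g$ adapted to $w$, let $\dd e=g\,\dd s+Ne\,\dd w$ with $e(0)=0$. Define
\[
\theta=-(\delta F)^{-1}Ee,\qquad
\widetilde\theta=D^\top(DD^\top)^{-1}(g-\bar Ae-C\theta),\qquad
M=\int_0^t(\theta^\top\dd W+\widetilde\theta^\top\dd\widetilde W).
\]
Then $\dd e=(\bar Ae+C\theta+D\widetilde\theta)\dd s+Ne\,\dd w$. Given $w$, the triple $(x^0,y^0,M)$ is Gaussian and $M$ is centered. Variation of constants gives, for $s\le t$,
\[
\Ex[x^0(s)M\mid w]=e(s),\qquad \Ex[y^0(s)M\mid w]=\int_0^s(Ee+\delta F\theta)\,\dd s'=0.
\]
Hence $\Ex[M\mid\mathcal G_t]=0$. Both $u$ and $x-x^0$ are $\mathbb G$-adapted, so $\Ex[(Ux+U_0-u)(t)M]=U(t)\Ex e(t)$. Therefore
\begin{equation}\label{vt}
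R(t)\ge\frac{|U(t)\Ex e(t)|^2}{\Ex M^2},\qquad
\Ex M^2\le K\,\Ex\int_0^t\big(|g|^2+|e|^2+\delta^{-2}|Ee|^2\big)\dd s .
\end{equation}
For 2), take $g=a$. Since $\mathcal N_n$ is $N$-invariant, $Ee=0$, and $\Ex e(t)=ta$.

For 1) and $i<k$, let $\Pi_i$ be the orthogonal projection onto $\mathcal N_i\ominus\mathcal N_{i+1}$, and put $\lambda_i=\delta^{-2^{-i}}$. Take $g=0$ before $t-H$, and afterwards
\[
g=a/H-\sum_{i<k}\lambda_i\Pi_ie .
\]
On $[t-H,t]$ we have $\Ex e(s)=(s-t+H)a/H$, so $\Ex e(t)=a$. Put $S_k=\Ex|e|^2$, and $S_i=\Ex|(\Pi_0+\dots+\Pi_i)e|^2$ for $i<k$. The $\lambda_i$ decrease and $N\mathcal N_{i+2}\subset\mathcal N_{i+1}$. Thus It\^o's formula gives
\[
\dot S_k\le 2/H+KS_k,\qquad \dot S_i\le-2\lambda_iS_i+KS_{i+1}\quad(i<k).
\]
It follows that $S_k\le K$ and
\[
S_i\le K/(\lambda_i\cdots\lambda_{k-1})=K/(\lambda_iH)^2 .
\]
Hence $\Ex|g|^2\le K/H^2$. Also $\delta^{-2}\Ex|Ee|^2\le K\delta^{-2}S_0\le K/H^2$, including when $k=0$. So $\Ex M^2\le K/H$, and \eqref{vt} gives the claim.
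\end{proof}

\subsection{Nested Volatility Statistics}
For the rest of this section, let $k<\infty$ and let Assumption \ref{a2} hold. The estimator will not use the drift, so we consider any process
\begin{equation}\label{free}
\dd x=f\,\dd t+Nx\,\dd w+G\,\dd\overline W,\qquad x(0)=x_0,\qquad f\in L^2_{\mathbb F}.
\end{equation}
Fix a small $\eta>0$ and put $L=\delta^{-\eta}$. Let $T_L$ be the first time at which $|x|\ge L$ or $\int_0^t|f|^2\ge L^2$, capped at $T$.

We write $X\lesssim Y$ if $|X|\le L^cY$ for small $\delta$, with $c$ depending only on $n$. A statement holds \emph{typically} if it holds up to time $T_L$ outside an event of probability $O(\delta^q)$ for every $q$, uniformly in $f$. All bounds below are uniform in their indices, and the number of indices is polynomial in $1/\delta$. They therefore hold simultaneously. We take $\eta$ small in terms of $n$, and then $\delta$ small.

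Let $h_0$ be the power of $4$ in $(\delta^2/4,\delta^2]$. \emph{Grid times} are multiples of $h_0$. Fix a nonzero row $p$ of $E$. Let $\nu\le k$ be the largest integer for which $p,\dots,pN^\nu$ are independent. Put
\[
\xi_j=pN^jx,\qquad \sigma_j=pN^jG,\qquad d_{ij}=\sigma_i\sigma_j^\top,
\]
\[
X_j(s,t)=\xi_{j+1}(s)\big(w(t)-w(s)\big)+\sigma_j\big(\overline W(t)-\overline W(s)\big).
\]
Apply the Burkholder--Davis--Gundy (BDG) and Markov inequalities to the integrals stopped at $T_L$. Typically,
\begin{align}
|x(t)-x(s)|&\lesssim(t-s+h_0)^{1/2}&&\text{for } s<t,\label{hol}\\
|\xi_j(t)-\xi_j(s)-X_j(s,t)|&\le L^c(t-s)+K\Big((t-s)\int_s^t|f|^2\Big)^{1/2}&&\text{for grid times } s<t.\label{frz}
\end{align}

The window lengths must adapt to the distance of each $\xi_j$ from zero. Let $\rho_0=1$, and let $\rho_1,\dots,\rho_\nu\in[\delta,1]$ be powers of $2$. Let $h_{i+1}$ be the least power of $4$ with $h_{i+1}\ge\sqrt{h_i}/\rho_i$. Then
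\begin{equation}\label{hb}
h_{\nu+1}\le16H\prod_{j=1}^\nu\rho_j^{-2^{j-\nu}} .
\end{equation}
Call $\rho$ \emph{feasible} if $h_{\nu+1}\le\min(1/4,\rho_1^2,\dots,\rho_\nu^2)$. In that case each ratio $h_{i+1}/h_i$ is a multiple of $4$. An \emph{$i$-block} is an interval $J=[mh_i,(m+1)h_i]$, and $J^-$ denotes its left endpoint.

For a $0$-block $J$, let $Z_0(J)$ be the increment over $J$ of the component of $y$ belonging to $p$, divided by $h_0$. For an $(i+1)$-block $J$, let $\bar Z^1,\dots,\bar Z^4$ be the averages of $Z_i$ over its four quarters. Set
\begin{equation}\label{Z}
Z_{i+1}(J)=\frac{(\bar Z^4-\bar Z^1)(\bar Z^3-\bar Z^2)}{h_{i+1}\,\kappa}-d_{ii},\qquad
\kappa=\begin{cases}1/4,&i=0,\\ \max(\bar Z^1,\rho_i^2),&i\ge1.\end{cases}
\end{equation}
Averaging before differencing is the pre-averaging idea of \cite{JLMPV}. Placing one difference inside the other will cancel both the noise variance and the signal--noise correlation.

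Put $q_0=\xi_0$ and $q_i=\xi_i^2$ for $i\ge1$. Call $\xi_j$ \emph{regular on $I$} if, at the grid times in $I$, it has constant sign and modulus greater than $\rho_j$.

\begin{lem}\label{nest}
Typically, the following holds for every feasible $\rho$, every $0\le i\le\nu$ and every $(i+1)$-block $I$. If $\xi_1,\dots,\xi_{i-1}$ are regular on $I$, then
\begin{equation}\label{avg}
\frac{h_i}{h_{i+1}}\sum_{i\text{-blocks }J\subset I}\big(Z_i(J)-q_i(J^-)\big)\lesssim\rho_i\sqrt{h_{i+1}} .
\end{equation}
\end{lem}

\begin{proof}
We show by induction on $j\le i$ that, for the $j$-blocks $J\subset I$,
\begin{equation}\label{ind}
Z_j(J)=q_j(J^-)+\sum_\alpha\theta_\alpha(J^-)\zeta_\alpha(J)+r(J),
\end{equation}
with a bounded number of terms and the following properties.
\begin{itemize}
\item[(a)] $\zeta_\alpha(J)$ is a functional of the increments of $(w,\overline W)$ on $J$, the same for all $J$. It is centered, and each of its moments is bounded uniformly in $\delta$ and $\rho$.
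\item[(b)] $\theta_\alpha(t)$ is a function of $x(t)$. At grid times in $I$, $\theta_\alpha\lesssim1$ and $\theta_\alpha(t)-\theta_\alpha(s)\lesssim(|t-s|/|I|)^{1/2}$.
\item[(c)] $\sum_{J\subset I}r(J)^2\lesssim1$.
\end{itemize}
The bounds in (b) and (c) are claimed typically, on the event of regularity. Any family satisfying (c) is called a \emph{remainder}. For $j=0$, take $\theta=1$ and let $\zeta$ be the sensor-noise part of $Z_0$. Then $r\lesssim\sqrt{h_0}$ by \eqref{hol}, which gives (c).

\emph{Step 1: averaging.} Assume \eqref{ind} at level $j$. Let $J\subset I$ be a $(j+1)$-block, and put $h=h_{j+1}$. Each quarter of $J$ contains $m=h/(4h_j)$ smaller blocks, and $m^{-1/2}\le2\rho_j\sqrt h$.

In a quarter average, replace each $\theta_\alpha$ by $\theta_\alpha(J^-)$. The error is an average of martingale differences. Set their predictable coefficients to zero whenever they exceed the bound in (b); this changes nothing on our event. Burkholder's inequality then shows that the error is typically $\lesssim m^{-1/2}(h/|I|)^{1/2}$. The average of $r$ is at most $m^{-1/2}(\sum r^2)^{1/2}$, the sum being over the quarter. Hence
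\begin{equation}\label{quart}
\bar Z^l=\bar q^{\,l}+\rho_j\sqrt h\,\Big(\sum_\alpha\theta_\alpha(J^-)\bar\zeta^l_\alpha+r^l(J)\Big),\qquad l=1,\dots,4.
\end{equation}
Here $\bar q^{\,l}$ is the average of $q_j$ over the left endpoints in quarter $l$, and $r^l$ is a remainder. The variable $\bar\zeta^l_\alpha$ is the quarter average of $\zeta_\alpha$ divided by $\rho_j\sqrt h$, so it has bounded moments. For $j=i$ we have $J=I$, and \eqref{quart} gives \eqref{avg}.

\emph{Step 2: normalization.} Let $1\le j<i$. On $I$ we have $|\xi_j|>\rho_j\ge|I|^{1/2}$. By \eqref{hol} and \eqref{quart}, $\kappa-\xi_j(J^-)^2\lesssim|\xi_j(J^-)|\sqrt h$. Since $\sqrt\kappa\ge\rho_j$, at grid times $t\in J$,
\[
|\xi_j(t)|/\sqrt\kappa-1\lesssim\sqrt h/\rho_j\le(h/|I|)^{1/2}.
\]
Factor $\xi_j(t)^2-\xi_j(J^-)^2$ and apply \eqref{frz}. Up to a remainder, $(\bar Z^l-q_j(J^-))/\sqrt{h\kappa}$ equals
\[
Y^l:=2\operatorname{sgn}(\xi_j(J^-))\,\bar X^l+\frac{\rho_j}{\max(\rho_j,|\xi_j(J^-)|)}\sum_\alpha\theta_\alpha(J^-)\bar\zeta^l_\alpha ,
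\]
where $\bar X^l$ is the average of $h^{-1/2}X_j(J^-,t)$ over the left endpoints $t$ in quarter $l$. We used here that $\sum_J(h/|I|+\int_J|f|^2)\lesssim1$. For $j=0$ the same holds, with the sign replaced by $1$ and the fraction by $2$.

Typically $Y^l\lesssim1$. So $Z_{j+1}(J)+d_{jj}$ equals $(Y^4-Y^1)(Y^3-Y^2)$ plus a remainder.

\emph{Step 3: cancellation.} Condition on $\mathcal F_{J^-}$. Then $X_j(J^-,\cdot)$ is a Brownian motion with variance rate $\xi_{j+1}(J^-)^2+d_{jj}$. Let $X'$ be $h^{-1/2}$ times its increment over the two middle quarters. We have
\[
Y^4-Y^1=\pm2X'+Y',
\]
where the sign is the one appearing in $Y^l$, and $Y'$ is centered and depends only on the outer quarters. The difference $Y^3-Y^2$ depends only on the middle quarters, so $Y'$ contributes nothing to the mean of the product. By (a), $X'$ has the same covariance with $\bar\zeta^2_\alpha$ as with $\bar\zeta^3_\alpha$. Finally, $\sqrt h(\bar X^3-\bar X^2)$ is an average of increments of length $h/4$ inside the middle quarters. Therefore
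\[
\Ex\big[(Y^4-Y^1)(Y^3-Y^2)\mid\mathcal F_{J^-}\big]=\xi_{j+1}(J^-)^2+d_{jj}.
\]
Expanding and centering the product gives \eqref{ind} at level $j+1$, with (a) and (c). The new coefficients are products of the old ones, of $\xi_{j+1}$ and, for $j\ge1$, of $\operatorname{sgn}\xi_j$ and $\rho_j/\max(\rho_j,|\xi_j|)$. They satisfy (b) by \eqref{hol}, regularity and $\rho_j\ge|I|^{1/2}$.
\end{proof}

The next lemma supplies sign information and regular windows.

\begin{lem}\label{aux}
Typically, the following hold for all grid times $s$ and positive multiples $\tau$ of $h_0$.
\begin{enumerate}
\item Let $\Delta_l$ denote the increment over $[s+(l-1)\tau,s+l\tau]$. For $m\ge1$ and $1\le j\le\nu$,
\begin{equation}\label{cov}
\frac1{m\tau}\sum_{l=1}^m\Delta_l\xi_{j-1}\,\Delta_l\xi_j-\xi_j(s)\xi_{j+1}(s)-d_{j-1,j}\lesssim m^{-1/2}+(m\tau)^{1/2}.
\end{equation}
\item If $\tau\le H^{1/4}$, then at one of the times $s+l\tau$, $1\le l\le\lceil L^3\rceil$, we have $|\xi_j|\ge\sqrt\tau$ for all $1\le j\le\nu$.
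\end{enumerate}
\end{lem}

\begin{proof}
For 1), use \eqref{frz} to replace each increment by the corresponding $X_j$. By Cauchy--Schwarz this costs $\lesssim\sqrt\tau+m^{-1/2}$. Replacing the products by their conditional means costs $\lesssim m^{-1/2}$, by Burkholder's inequality. Freezing these means at time $s$ costs $\lesssim(m\tau)^{1/2}$.

For 2), the rows $\sigma_1,\dots,\sigma_\nu$ are independent. Consider a step starting at $t$. With conditional probability at least $1/K$, all the numbers $\xi_j(t)+X_j(t,t+\tau)$ exceed $2\sqrt\tau$ in modulus. By Azuma's inequality, typically at least $L^3/(2K)$ steps have this property. Since $\int|f|^2\le L^2$, the error in \eqref{frz} exceeds $\sqrt\tau$ in only $O(L^2)$ steps.
\end{proof}

\subsection{The Estimator}
Choose an integer $\Lambda=\lceil L^{c_0}\rceil$, with $c_0\ge4$ depending only on $n$, that has two properties. First, \eqref{avg} and \eqref{cov} typically hold with factor $\Lambda$. Second, typically at grid times,
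\begin{equation}\label{bd}
|x|\le L,\qquad|\xi_j|\le\Lambda,\qquad|\xi_j(t)-\xi_j(s)|\le\Lambda|t-s|^{1/2}\qquad(j\le\nu+1).
\end{equation}

Consider a sequence $x'$ on the grid times in $[0,t]$, with $x'(0)=x_0$. Call it \emph{consistent} if, for every nonzero row of $E$, it satisfies \eqref{bd}, \eqref{cov} and all the implications of Lemma \ref{nest}, with factor $\Lambda$. The statistics $Z_i$ are those computed from the observed $y$.

At a grid time $t$, let $x^\sharp(t)$ be the lexicographically least endpoint of a consistent sequence, or $0$ if there is none. Hold this value until the next grid time. Consistency is a closed condition on the data and the sequence, and the sequences range over a compact set. Hence $x^\sharp(t)$ is a Borel function of past samples of $y$, and $|x^\sharp|\le L$.

For the row $p$, define
\[
\pi_p(t)=\prod_{j=1}^\nu\min(1,|\xi_j(t)|)^{2^{j-\nu}},\qquad
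\ell_p(t)=\frac{H}{\max(\pi_p(t),\sqrt H)}\in[H,\sqrt H].
\]
The exponents in $\pi_p$ sum to less than $2$.

\begin{lem}\label{est}
Typically, with $\lfloor t\rfloor$ the last grid time not exceeding $t$,
\[
|U(t)(x(t)-x^\sharp(t))|^2\lesssim\sum_p\ell_p(\lfloor t\rfloor).
\]
\end{lem}

\begin{proof}
Typically the true path is consistent and satisfies part 2) of Lemma \ref{aux}. Let $x'$ be any consistent sequence. Fix $p$ and put $e=\max_{j\le\nu}|\xi_j-\xi_j'|$. We prove $e(t)^2\lesssim\ell_p(t)$ by induction over grid times. This bound implies $e\le\Lambda^{-3}$, which is all that we use about earlier times.

Write $\ell=\ell_p(t)$. Let $\tau$ be $\Lambda^{24}\ell$ rounded up to the grid, so that $\tau\le H^{1/4}$. If $t\le2\Lambda\tau$, the claim follows from \eqref{bd} and $e(0)=0$. Suppose $t>2\Lambda\tau$.

\emph{Step 1: a regular window.} Lemma \ref{aux} gives $s\in[t-\Lambda\tau,t-\tau]$ with $|\xi_j(s)|\ge\sqrt\tau$ for $1\le j\le\nu$. By \eqref{bd}, $|\xi_j(t)|\le\Lambda^2|\xi_j(s)|$. Choose $\rho_j$ between $\frac18$ and $\frac14$ of $\min(1,|\xi_j(s)|)$. Then
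\[
\rho_j\ge\sqrt\tau/8,\qquad \rho_j\ge\min(1,|\xi_j(t)|)/(8\Lambda^2).
\]
Using these two bounds in \eqref{hb} gives
\[
h:=h_{\nu+1}\le\Lambda^5\ell\le\Lambda^{-19}\tau .
\]
In particular $\rho$ is feasible. On $[s,s+\Lambda^{-3}\tau]$, each of $\xi_1,\dots,\xi_\nu$ keeps its sign and satisfies $|\xi_j|\ge2\rho_j$. Inside this interval choose a union $I$ of $\Lambda^{12}$ consecutive $(\nu+1)$-blocks.

\emph{Step 2: moduli.} We claim that on $I$,
\begin{equation}\label{mod}
|\xi_0-\xi_0'|\le4\Lambda\sqrt h,\qquad\big||\xi_j|-|\xi_j'|\big|\le4\Lambda\sqrt h\quad(1\le j\le\nu).
\end{equation}
The first bound follows from \eqref{avg} and \eqref{bd}. Suppose that $\xi_1',\dots,\xi_{j-1}'$ are regular on $I$. Then \eqref{avg} applies to both paths on each $(j+1)$-block in $I$. The mean squares of $\xi_j$ and $\xi_j'$ differ there by at most $2\Lambda\rho_j\sqrt h$. Since $|\xi_j|\ge2\rho_j$, the root mean squares differ by at most $\Lambda\sqrt h$. With \eqref{bd}, this proves \eqref{mod} for $j$.

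Because $4\Lambda\sqrt h<\rho_j$, it follows that $|\xi_j'|>\rho_j$ on $I$. By \eqref{bd}, $\xi_j'$ cannot change sign in one grid step. So it is regular, and the induction on $j$ continues.

\emph{Step 3: signs.} Suppose that $j\ge1$ is the least index for which $\xi_j$ and $\xi_j'$ have opposite signs on $I$. Then $|\xi_j|+|\xi_j'|\le e\le\Lambda^{-3}$ there. Hence $|\xi_j\xi_{j+1}|$ and $|\xi_j'\xi_{j+1}'|$ are at most $\Lambda^{-2}$.

Apply \eqref{cov} on $I$, with step $\Lambda^8h$ and $m=\Lambda^4$. Both empirical covariances equal $d_{j-1,j}+o(1)$. On the other hand,
\[
\Delta_l\xi_{j-1}\Delta_l\xi_j+\Delta_l\xi'_{j-1}\Delta_l\xi'_j
=\Delta_l\xi_{j-1}\,\Delta_l(\xi_j+\xi_j')+\Delta_l(\xi'_{j-1}-\xi_{j-1})\,\Delta_l\xi'_j .
\]
By \eqref{bd} and \eqref{mod}, the sum of the two covariances has modulus at most $16\Lambda^{-2}$. This contradicts Assumption \ref{a2}.

Thus $e\le4\Lambda\sqrt h$ on $I$, and \eqref{bd} gives $e(t)^2\lesssim\ell$.

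Finally, the rows $pN^j$ with $j\le\nu$, taken over all $p$, span the rows of $E,\dots,EN^k$. They therefore span the rows of the bounded matrix $U(t)$. Between grid times we use \eqref{hol} and $h_0\le H$.
\end{proof}

\section{Bounded Real Property with Partial Observation}\label{sec4}
Lemma \ref{est} says nothing after $T_L$, so it does not control large disturbances. We add a coarser estimator that works at every amplitude. For a process \eqref{free}, put $\mathcal E=1+\|f\|^2$, so that $\Ex\sup|x|^2\le K\mathcal E$.

We use Lenglart's inequality \cite[Ch.~IV, \S4]{RY} in the following form. Let $X,Y\ge0$ be continuous and adapted, with $Y$ increasing. Suppose $\Ex[X_S\mid\mathcal F_0]\le\Ex[Y_S\mid\mathcal F_0]$ for all bounded stopping times $S$. Then $\Ex\sup X^\alpha\le K_\alpha\Ex\sup Y^\alpha$ for $0<\alpha<1$.

A \emph{delay filter} outputs $\Psi(y(t-s_1),\dots,y(t-s_m))$ for $t\ge s_*$, and zero before. Here $0<s_j\le s_*$, and $\Psi$ is Lipschitz with $\Psi(0)=0$.

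\begin{lem}\label{rob}
Let $(E,N^2)$ be observable and let $\varepsilon>0$. There is a delay filter, independent of $\delta$, whose output $x^\flat$ satisfies
\[
\int_0^T|x-x^\flat|^2\dd t\le R_1+R_2,\qquad \Ex R_1\le\varepsilon\mathcal E,\qquad \Ex R_2^2\le K_\varepsilon
\]
for every process \eqref{free}.
\end{lem}

\begin{proof}
Subtract from $x$ the solution of \eqref{free} with $f=0$ and $x_0=0$. Since the filter is Lipschitz, this solution and the sensor noise contribute only to $R_2$. So we may assume $\dd x=f\dd t+Nx\,\dd w$ and $\dd y=Ex\,\dd t$.

Let $\varphi$ be continuous and positively homogeneous of degree one. Call it \emph{recoverable} if, for every $\varepsilon$, some delay filter with $s_*\le\varepsilon$ approximates $\varphi(x)$ with squared error at most $\varepsilon\mathcal E$ for all $f$. The initial interval always costs at most $Ks_*\mathcal E$.

On a window $[t-\tau,t]$, let $\omega(t)$ be the oscillation of $x$, and let $S(t)^2=\sup|x|^2+\int|f|^2$. By BDG,
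\begin{equation}\label{osc}
\int_\tau^T\Ex S^2\dd t\le K\mathcal E,\qquad\int_\tau^T\Ex\omega^2\dd t\le K\tau\mathcal E.
\end{equation}
Hence delayed difference quotients recover $Ex$.

Delay filters also approximate any continuous degree-one homogeneous function of finitely many delayed values of recoverable functions. To see this, first approximate the function uniformly on the unit sphere by a Lipschitz homogeneous one. Then choose the accuracy of the inner filters.

\emph{Step 1: covariations.} All roots below are signed. Let $\varphi,\psi$ be homogeneous polynomials of degrees $a,b\ge1$, with $\varphi^{1/a}$ and $\psi^{1/b}$ recoverable. Put
\[
m=a+b,\qquad \Gamma=(\nabla\varphi\cdot Nx)(\nabla\psi\cdot Nx).
\]
We show that $\Gamma^{1/m}$ is recoverable.

Partition the window with mesh $h$, and let $\widehat\Gamma=\tau^{-1}\sum\Delta\varphi\,\Delta\psi$. By the preceding paragraph, filters approximate $\widehat\Gamma^{1/m}$. It\^o's formula gives $\tau\widehat\Gamma=\int\Gamma\,\dd s+X_t$, where
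\[
X_s=\int_{t-\tau}^s\big[(\varphi-\varphi^-)\dd\psi+(\psi-\psi^-)\dd\varphi\big]
\]
and the superscript denotes the value at the last partition point.

Stop all processes at any stopping time in the window, and condition on $\mathcal F_{t-\tau}$. Let $\omega_h$ be the largest oscillation of $x$ on a cell. BDG gives $\Ex\omega_h^{2m}\le Kh^{m-1}\Ex S^{2m}$. By the It\^o isometry and H\"older's inequality,
\[
\Ex X^2\le K\,\Ex[\omega_h^2S^{2m-2}]\le K\sqrt h\,\Ex S^{2m}.
\]
Lenglart's inequality now yields $\Ex|X_t|^{2/m}\le Kh^{1/(2m)}\Ex S^2$. The window average of $\Gamma$ differs from $\Gamma(x(t))$ by at most $K\omega S^{m-1}$. By \eqref{osc},
\[
\Ex\int_\tau^T|\widehat\Gamma^{1/m}-\Gamma^{1/m}|^2\dd t\le K\big(\tau^{1/m}+\tau^{-2/m}h^{1/(2m)}\big)\mathcal E .
\]
Choose $\tau$ small, and then $h$.

\emph{Step 2: division.} Let $p$ be any row vector for which $px$ is recoverable, and put $\xi_j=pN^jx$. Step 1 recovers $|\xi_1|$ and then $(\xi_1^2\xi_2)^{1/3}$. For $0<\kappa<1$ it therefore recovers
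\[
\frac{\xi_1^2\xi_2}{\xi_1^2+\kappa^4\big(|\xi_1|+|\xi_1^2\xi_2|^{1/3}\big)^2}\qquad(0/0:=0).
\]
Write $\langle x\rangle=(1+|x|^2)^{1/2}$. This function differs from $\xi_2$ by at most $K\kappa^2|x|+|\xi_2|\mathbf 1_{\{|\xi_1|\le\kappa\langle x\rangle\}}$.

To bound the last term, put $g=(\xi_1^2+\kappa^2\langle x\rangle^2)^{1/2}$ and $\Phi=\kappa\langle x\rangle g$. Then $\Phi\le K\kappa\langle x\rangle^2$ and $|\nabla\Phi|\le K\kappa\langle x\rangle$. Let a double prime denote the Hessian evaluated on $Nx$. Lagrange's identity gives
\[
g''\ge\kappa^2\big(|\xi_2x-\xi_1Nx|^2+\xi_2^2\big)/g^3,
\]
and hence
\[
\Phi''\ge\tfrac16\xi_2^2\mathbf 1_{\{|\xi_1|\le\kappa\langle x\rangle\}}-K\kappa\langle x\rangle^2 .
\]
It\^o's formula for $\Phi(x)$ yields $\|\xi_2\mathbf 1_{\{|\xi_1|\le\kappa\langle x\rangle\}}\|^2\le K\kappa\mathcal E$.

Thus $pN^2x$ is recoverable. By iteration so is every $EN^{2j}x$, and by observability so is $x$.
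\end{proof}

We combine the two estimators by switching at most once:
\begin{equation}\label{sw}
T_s=\inf\Big\{t:\int_0^t|U(x^\sharp-x^\flat)|^2\ge L\Big\}\wedge T,\qquad
\widehat x=x^\sharp\mathbf 1_{[0,T_s)}+x^\flat\mathbf 1_{[T_s,T]} .
\end{equation}
The feedback $u=U\widehat x+U_0$ uses only sampled or delayed data, and $|\widehat x(t)|\le L+K_\varepsilon\sup_{s\le t}|y(s)|$. The closed loop is therefore solved step by step and is square integrable. Write $z^v$ for its output under the disturbance $v$, and $z_*^v$ for the output under $u=Ux+U_0$.

\begin{lem}\label{brl}
Let Assumption \ref{a2} hold and let $(E,N^2)$ be observable. For each $\varepsilon'>0$, the filter in \eqref{sw} can be chosen so that, for all small $\delta$,
\[
\|z^v-z_*^v\|\le\varepsilon'(1+\|v\|)\qquad\text{for all }v\in L^2_{\mathbb F}.
\]
\end{lem}

\begin{proof}
Observability implies $k<\infty$. Let $\mathcal A$ be the event that $T_L=T$ and the bound of Lemma \ref{est} holds. Then $\mathbb P(\mathcal A^c)\le K\mathcal E/L^2$. Put $R=\int_0^T|U(x-\widehat x)|^2$. There are three cases.
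\begin{itemize}
\item On $\mathcal A\cap\{T_s=T\}$, we have $R=o(1)$.
\item On $\mathcal A\cap\{T_s<T\}$, we have $R\le o(1)+K(R_1+R_2)$. Moreover, the switch forces $R_1+R_2\ge L/K$.
\item On $\mathcal A^c$, definition \eqref{sw} gives $R\le2L+K(R_1+R_2)$.
\end{itemize}
The last two events have total probability at most $K_\varepsilon\mathcal E/L$. By Cauchy--Schwarz for $R_2$,
\[
\Ex R\le o(1)+K\varepsilon\mathcal E+K\mathcal E/L+K_\varepsilon(\mathcal E/L)^{1/2}.
\]
Since $\mathcal E\ge1$, this is at most $2K\varepsilon\mathcal E$ for small $\delta$, uniformly in $f$.

The closed loop is the state-feedback loop with the additional input $U(\widehat x-x)$. Hence $\|z^v-z_*^v\|^2\le K\Ex R$ and $\mathcal E\le K(1+\|v\|^2+\Ex R)$. Taking $\varepsilon$ small completes the proof.
\end{proof}

\section{The Loss Exponent of the $H_2/H_\infty$ Control Problem}\label{sec5}

\begin{thm}\label{main}
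Let Assumptions \ref{a1} and \ref{a3} hold, and let $k$ be the depth.
\begin{itemize}
\item[(i)] For small $\delta$, $\Delta(\delta)\ge\delta^{2^{-k}}/K$. This remains true if all $\mathbb G$-adapted controls are allowed. In particular, the loss does not vanish when $k=\infty$.
\item[(ii)] Suppose also that Assumption \ref{a2} holds and $k<\infty$. For every $\varepsilon>0$ and all small $\delta$, some admissible output feedback $u^\delta$ satisfies
\[
J_2(u^\delta,Vx+V_0)\le J_2^0+\delta^{2^{-k}-\varepsilon}.
\]
Consequently
\[
\lim_{\delta\to0}\frac{\log\Delta(\delta)}{\log\delta}=2^{-k}.
\]
\item[(iii)] Suppose further that $(E,N^2)$ is observable. There is $\gamma_1<\gamma$, independent of $\varepsilon$ and $\delta$, such that the feedback in (ii) can be chosen to satisfy, for all $v\in L^2_{\mathbb F}$,
\[
\|z^v-z^0\|\le\gamma_1\|v\|+\varepsilon,\qquad
J_1(u^\delta,Vx+V_0)\le J_1(u^\delta,v)+\varepsilon .
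\]
\end{itemize}
\end{thm}

\begin{proof}
For (i), the definition of $k$ gives a unit vector $a$ with $Ua\not\equiv0$. It lies in $\mathcal N_k$ if $k<\infty$, and in $\mathcal N_n$ otherwise. Integrate Lemma \ref{low} and use \eqref{sq2}.

Now let $u^\delta=U\widehat x+U_0$. In (ii), take $\widehat x=x^\sharp$ and $T'=T_L$. In (iii), take \eqref{sw} and $T'=T_L\wedge T_s$. Steps 1 and 2 prove the $H_2$ bound in both cases, with $v=Vx+V_0$.

\emph{Step 1: early stopping is negligible.} Before $T'$, the error $|U(\widehat x-x)|$ is always at most $KL$. By Lemma \ref{est} it is typically at most $1$. So each moment of $\int_0^{T'}|U(\widehat x-x)|^2$ is bounded uniformly in $\delta$. Linear SDE estimates give the same for
\[
\sup_{t\le T'}|x|,\qquad\int_0^{T'}|f|^2,\qquad\text{and, in case (iii),}\quad\int_0^{T'}|U(x^\sharp-x^\flat)|^2 .
\]
Markov's inequality yields $\mathbb P(T'<T)=O(\delta^q)$ for every $q$.

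On the whole interval, Gronwall's inequality bounds the fourth moments of $x$ and $\widehat x$ by $O(L^4)$. By Cauchy--Schwarz, early stopping and the atypical event contribute $O(\delta^q)$ to the loss. Thus \eqref{sq2} and Lemma \ref{est} give
\begin{equation}\label{red}
J_2-J_2^0\lesssim H+\sum_p\ \sum_{\text{grid }t>0}h_0\,\Ex\big[\ell_p(t)\mathbf 1_{\{t\le T'\}}\big].
\end{equation}

\emph{Step 2: zero crossings do not change the exponent.} Fix $p$, a time $t>0$ and $0<\alpha<\alpha'<1$. Put $t_1=\min(t,L^{-2})$. On $[t-t_1,t]$, let $x'$ solve \eqref{free} from $x(t-t_1)$, with drift $f\mathbf 1_{[0,T')}$. Then $x'(t)=x(t)$ on $\{t\le T'\}$.

This drift is bounded by $KL$. Remove it by a Girsanov shift of $\widetilde W$, obtaining a measure $\mathbb P'$. Since $L^2t_1\le1$, every $\mathbb P'$-moment of $\dd\mathbb P/\dd\mathbb P'$ is bounded uniformly in $\delta$.

Under $\mathbb P'$, given $\mathcal F_{t-t_1}$ and $w$, the vector $x'(t)$ is Gaussian with covariance
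\[
\int_{t-t_1}^t\Theta(s)GG^\top\Theta(s)^\top\dd s,\qquad
\Theta(s)=e^{N(w(t)-w(s))-N^2(t-s)/2}.
\]
So the covariance of $(\xi'_1,\dots,\xi'_\nu)$ is at least $\chi^2I$, where $t_1/\chi^2$ has bounded moments. Conditionally, this vector has the law of a vector with independent $\mathcal N(0,\chi^2)$ coordinates plus an independent vector.

For a standard normal $\zeta$ and $0<\mu<1$,
\[
\sup_{a\in\mathbb R}\Ex\min(1,|a+\chi\zeta|)^{-\mu}\le K_\mu(1+\chi^{-\mu}).
\]
Apply this with $\mu=\alpha'2^{j-\nu}$ for $j=1,\dots,\nu$. These exponents sum to less than $2\alpha'$. Hence the $\mathbb P'$-expectation of $\pi_p^{-\alpha'}$, evaluated at $x'(t)$, is at most $Kt_1^{-\alpha'}$. By H\"older's inequality,
\[
\Ex\big[\pi_p(t)^{-\alpha}\mathbf 1_{\{t\le T'\}}\big]\le K_\alpha t_1^{-\alpha}\le K_\alpha(t^{-\alpha}+L^2).
\]
Since $\ell_p\le H^{(1+\alpha)/2}\pi_p^{-\alpha}$, inequality \eqref{red} gives
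\[
J_2-J_2^0\lesssim H^{(1+\alpha)/2}.
\]
Taking $\alpha$ close to $1$ and $\eta$ small proves (ii).

\emph{Step 3: robustness.} Let $\bar x$ be the difference of the state-feedback trajectories for $v$ and for $0$. The homogeneous version of \eqref{sq1} reads
\[
\gamma^2\|v\|^2-\|z_*^v-z_*^0\|^2=\gamma^2\|v-V\bar x\|^2 .
\]
The process $\bar x$ solves a linear equation with input $v-V\bar x$. So $\|v\|\le K\|v-V\bar x\|$, and the state-feedback gain is some $\gamma_0<\gamma$. Lemma \ref{brl} gives the first inequality of (iii), with $\gamma_1=(\gamma_0+\gamma)/2$.

Let $x_*$ be the state-feedback trajectory for $v$, and put $\bar v=v-Vx_*-V_0$. In the same way, $\|v\|\le K(1+\|\bar v\|)$. By \eqref{sq1} and Lemma \ref{brl}, for small $\varepsilon'$,
\[
J_1(u^\delta,v)\ge J_1^0+\gamma^2\|\bar v\|^2-K\varepsilon'(1+\|\bar v\|^2)\ge J_1^0-K\varepsilon'.
\]
Under $v=Vx+V_0$, Step 2 shows that $\|U(\widehat x-x)\|\to0$. Hence $J_1(u^\delta,Vx+V_0)\to J_1^0$, and the second inequality follows.
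\end{proof}

Nonlinearity is essential as soon as the gain uses a hidden direction.

\begin{thm}\label{lin}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $k\ge1$. Consider any controller
\[
u(t)=u_0(t)+\int_0^t\mathcal K(t,s)\,\dd y(s)
\]
with $u_0$ and $\mathcal K$ bounded and deterministic. Then $J_2(u,Vx+V_0)\ge J_2^0+1/K$, where $K$ depends neither on $\delta$ nor on the controller.
\end{thm}

\begin{proof}
Choose $a\in\ker E$ with $Ua\not\equiv0$. Let $M=\int_0^T\widetilde\theta^\top\dd\widetilde W$, where $\widetilde\theta$ is deterministic and $D\widetilde\theta(t)=a-t\bar A(t)a$. The function $\mu(t)=\Ex[x(t)M]$ solves
\[
\dot\mu=\bar A\mu+B_2\int_0^t\mathcal K(t,s)E\mu(s)\,\dd s+D\widetilde\theta,\qquad\mu(0)=0.
\]
The unique solution is $\mu(t)=ta$. Thus $\Ex[u(t)M]=0$ and $\Ex[(Ux+U_0-u)(t)M]=tU(t)a$. Cauchy--Schwarz and \eqref{sq2} finish the proof.
\end{proof}

\begin{rmk}
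Near $T$ we have $U(t)=-(T-t)(B_2^\top Q^\top Q)(T)+o(T-t)$. For generic $(E,N)$, $\dim\mathcal N_i=\max(n-ri,0)$. A generic plant with $n$ states and $r$ sensors therefore has depth $k=\lceil n/r\rceil-1$. Observability of $(E,N^2)$ is also generic.
\end{rmk}

\section{An Example}\label{sec6}
Let $e_1,\dots,e_n$ be the standard basis. Let $S$ be the shift matrix, with $Se_1=0$ and $Se_{j+1}=e_j$. Take any $A$ and $b$, and
\[
N=I+S,\qquad E=e_1^\top,\qquad F=1,\qquad C=0,\qquad D=B_1=B_2=Q=I.
\]
The rows $EN^j$ have nonnegative entries and first entry $1$, so Assumption \ref{a2} holds. The row $E(N^2-I)^j$ has its first nonzero entry in position $j+1$, so $(E,N^2)$ is observable.

At $\gamma^{-2}=0$, system \eqref{ric} consists of a standard Riccati equation and a linear equation. By continuous dependence it is solvable for all large $\gamma$. Since $U(t)$ is invertible just before $T$, the depth is $n-1$. For such $\gamma$, Theorem \ref{main} gives
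\[
\Delta(\delta)=\delta^{\,2^{1-n}+o(1)} ,
\]
and this exponent is compatible with the robustness bounds in (iii). Every exponent $2^{-k}$ therefore occurs.

For $n=4$ the loss is $\delta^{1/8+o(1)}$. Asymptotically, each additional digit of performance requires eight additional digits of sensor accuracy. By Theorem \ref{lin}, no sensor accuracy lets a linear controller close the gap. If the multiplicative noise is removed, then $k=\infty$ and no admissible controller closes it.

\section{Conclusion}\label{sec7}
Under Assumptions \ref{a1}--\ref{a3}, one integer determines the exponent of the $H_2$ loss caused by partial observation. It counts the applications of the noise matrix needed to pass from the sensor to the feedback gain, and each application halves the exponent. When $(E,N^2)$ is observable, the same exponent is reached under the $H_\infty$ requirement, up to an arbitrarily small additive constant.

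The factor $\delta^{o(1)}$ is not identified here, and the estimator is not designed for computational efficiency. Several multiplicative noises, degenerate additive noise and unknown initial states are not covered.

\begin{thebibliography}{99}
\bibitem{LAH} D. J. N. Limebeer, B. D. O. Anderson, and B. Hendel, ``A Nash game approach to mixed $H_2/H_\infty$ control,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 69--82, 1994.
\bibitem{CZ} B.-S. Chen and W. Zhang, ``Stochastic $H_2/H_\infty$ control with state-dependent noise,'' \emph{IEEE Trans. Automat. Control}, vol. 49, pp. 45--57, 2004.
\bibitem{Shen} M. Shen, W. Zhang, Q. Meng, and M. Tang, ``A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems,'' arXiv:2610.00756, 2026.
\bibitem{SX} J. Sun and J. Xiong, ``Stochastic linear-quadratic optimal control with partial observation,'' \emph{SIAM J. Control Optim.}, vol. 61, 2023.
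\bibitem{XYM} C. Xiao, N. Yang, and Q. Meng, ``$H_2/H_\infty$ control for stochastic differential systems with partial observation,'' arXiv:2604.21799, 2026.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, ``Stochastic $H^\infty$,'' \emph{SIAM J. Control Optim.}, vol. 36, pp. 1504--1538, 1998.
\bibitem{XS} N. Xiang and J. Shi, ``Stochastic linear-quadratic optimal control problems with Markovian regime switching and $H_\infty$ constraint under partial information,'' arXiv:2601.04652, 2026.
\bibitem{KS} H. Kwakernaak and R. Sivan, ``The maximally achievable accuracy of linear optimal regulators and linear optimal filters,'' \emph{IEEE Trans. Automat. Control}, vol. 17, pp. 79--86, 1972.
\bibitem{vH} R. van Handel, ``When do nonlinear filters achieve maximal accuracy?'' arXiv:0901.1084, 2009.
\bibitem{P86} J. Picard, ``Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio,'' \emph{SIAM J. Appl. Math.}, vol. 46, 1986.
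\bibitem{P93} J. Picard, ``Estimation of the quadratic variation of nearly observed semimartingales with application to filtering,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.
\bibitem{GJ} A. Gloter and J. Jacod, ``Diffusions with measurement errors. I. Local asymptotic normality,'' \emph{ESAIM Probab. Stat.}, vol. 5, 2001.
\bibitem{JLMPV} J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, ``Microstructure noise in the continuous case: The pre-averaging approach,'' \emph{Stochastic Process. Appl.}, vol. 119, 2009.
\bibitem{LLZ} Y. Li, G. Liu, and Z. Zhang, ``Volatility of volatility: Estimation and tests based on noisy high frequency data with jumps,'' \emph{J. Econometrics}, vol. 229, 2022.
\bibitem{Ben} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}. Cambridge Univ. Press, 1992.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, pp. 59--79, 1995.
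\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\end{thebibliography}

\end{document}
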